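# On the Optimal Robustness of Resource Allocation against a Committed Misbehaving User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misbehaving user who will pay $\theta$ per unit of damage can push the total utility of benign users in the price-anticipating Kelly mechanism (PAKM) down to a fraction $1/(1+\theta)$ of its maximum, and the network operator profits when he does. These known facts concern one mechanism with simultaneous bids. We ask how much the best mechanism can protect, and whether its operator must take the misbehaving user's money.

In our model, at most $N$ benign users with concave utilities hold one account each and share a divisible resource. The misbehaving user knows their utilities, opens any number of accounts and moves first. The operator never pays a user. For a known $\theta>1$, we prove that the best guarantee over all mechanisms is exactly
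$$\frac{1}{1+(\theta-1)H_N},\qquad H_N=1+\frac12+\dots+\frac1N .$$
A truthful mechanism attains it by selling the misbehaving user a partial attack. If his optimal attack must cost him nothing, the best guarantee is exactly $\prod_{k=1}^N\big(1-\frac{\theta-1}{\theta k}\big)$, which decays polynomially in $N$. We also find the exact tradeoff between utility and net utility, and show that not knowing $\theta$ costs a logarithmic factor. A mechanism that asks the misbehaving user for a single bit achieves at least half of the optimal guarantee.

## I. Introduction

Pricing is an attractive defense against denial of service because it does not require the operator to recognize the attacker. The standard pricing rule for a divisible resource is the Kelly mechanism [1], in which users pay their bids and receive proportional shares. When users anticipate their effect on the price, its equilibrium keeps at least $3/4$ of the maximum total utility [2].

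Vulimiri et al. [3] and Xu et al. [4] added a misbehaving user who values each unit of destroyed utility at $\theta$, his *willingness factor*. Under their assumptions, the benign users keep a fraction $\min\{3/4,\,1/(1+\theta)\}$. Xu et al. also studied net utility and revenue for a finite number of users. They found that an attack raises the operator's revenue, which may weaken his wish to stop it. Their countermeasure charges the misbehaving user a higher price, so it requires identifying him and can backfire when the identification is wrong.

This leaves a basic question. *How much utility can any mechanism protect without identifying the misbehaving user, and can it do so without taking his money?*

We study it for a misbehaving user who can open many accounts and who holds his attack steady while the benign users adapt. Against him, PAKM guarantees nothing once $\theta\ge1+1/N$. The Vickrey–Clarke–Groves (VCG) mechanism guarantees nothing once $\theta>1$.

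Our results hold for concave utilities, one account per benign user, nonnegative payments, and a rational misbehaving user who knows the utilities and has $\theta>1$.

- The best guarantee on total utility is exactly $1/(1+(\theta-1)H_N)$. We also characterize the nonincreasing guarantees available when the number of users is unbounded (Theorem 1).
- The best guarantee on total net utility is exactly $1/(\theta H_N)$, and the tradeoff between the two metrics is linear (Theorem 2).
- Revenue from the attack is necessary. Without it, the best guarantee has order $N^{-(1-1/\theta)}$ instead of $1/\log N$ for fixed $\theta$ (Theorem 3).
- No single mechanism guarantees a positive multiple of $1/(1+\theta)$ for all $\theta$ against a misbehaving user who moves first. We determine the logarithmic loss asymptotically (Theorem 4).
- A truthful mechanism in which the optimal attack is one fixed message is within a factor 2 of the optimum, and is asymptotically optimal as $N$ grows (Theorem 5).

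Section II gives the model. Section III states the bounds and Section IV evaluates them. Section V describes the mechanisms, Section VI discusses related work and Section VII concludes. The proofs are in the appendix.

## II. Model and Measures

### A. Basic Model

**Utility Model:** There is one unit of resource, and there are accounts $1,2,\dots$. A *population* $S$ is a finite nonempty set of accounts, each held by a different benign user, together with their utility functions. We write $T\subseteq S$ for a subpopulation and $S-i$ for $S$ without user $i$.

*Assumption* **C**: Each $U_i:[0,1]\to\mathbb R_+$ is continuous, concave and nondecreasing, with $U_i(0)=0<U_i(1)$.

The maximum total utility, called $\mathcal U_{max}$ in [4], is
$$F(S)=\max\Big\{\sum_{i\in S}U_i(d_i):\ d\ge0,\ \sum_i d_i\le1\Big\},\qquad F(\emptyset)=0 .$$

**Mechanism Model:** A mechanism has an arbitrary set of messages. It maps the messages of finitely many accounts to a possibly random allocation and to nonnegative payments. A silent account receives nothing and pays nothing. The mechanism is not told who holds which account.

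A mechanism is *truthful* if reporting $U_i$ is a dominant strategy for each benign user. We assume that any two or more users with $U_i(d)=d$ have a Nash equilibrium when there is no attack. PAKM and all truthful mechanisms satisfy this.

**Game Model:** The misbehaving user $\mathcal A_0$ knows $S$. He commits to an *attack*, which consists of strategies for finitely many accounts outside $S$, possibly none. Accounts may randomize independently. Each benign user then maximizes his expected utility $u_i$ minus his expected payment $x_i$.

**Definition 1** *(Play).* A play against $S$ is an attack together with a Nash equilibrium of the resulting game among the benign users. In a truthful mechanism, this equilibrium is taken to be truthful reporting.

### B. Performance Measures

Let $x_0$ be the total expected payment of the accounts of $\mathcal A_0$. This is the part of the operator's revenue that comes from the attack. As in [4], the total utility and total net utility are
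$$\mathcal U=\sum_{i\in S}u_i,\qquad \mathcal V=\sum_{i\in S}(u_i-x_i).$$
The misbehaving user has the objective of [3], [4]. He chooses a play to minimize his *loss*
$$J=\theta\,\mathcal U+x_0 .$$
Let $J^*(S)$ be the infimum of $J$ over plays against $S$.

**Definition 2** *(Guarantee).* A mechanism guarantees a condition, such as $\mathcal U\ge\rho F(S)$, against $S$ if for every $\varepsilon>0$ some play with $J\le J^*(S)+\varepsilon$ satisfies it.

This definition resolves ties in the operator's favor, which strengthens the upper bounds.

*Remark 1 (Ties).* Each of our mechanisms has an exactly optimal play with the stated properties. At any smaller willingness factor, $\mathcal A_0$ strictly prefers that play to every play with smaller $\mathcal U$. Truthful reporting can also be made strictly dominant at the cost of a factor $1-\varepsilon$ in the guarantees. Both claims are proved in the appendix.

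*Remark 2 (Timing).* In a truthful mechanism the reports do not depend on the attack, so an optimal play is also an equilibrium of the simultaneous game. For truthful mechanisms, all our bounds therefore hold under the timing of [4] as well.

Throughout, we write
$$\tau=\theta-1,\qquad \beta=1-\frac1\theta,\qquad \pi_n=\prod_{k=1}^n\Big(1-\frac\beta k\Big).$$

## III. Efficiency Loss of Benign Users

### A. PAKM and VCG under Commitment

Consider PAKM with $N\ge2$ users, all with $U_i(d)=d$. If $x_0\ge1$, no benign user bids. If $x_0<1$, the equilibrium conditions give each of them the same share $d\in(0,1/N]$ and make the total bid $1-d$. Hence $x_0=(1-d)(1-Nd)$ and
$$J=1+(N\theta-N-1)d+Nd^2 .$$
For $\theta\ge1+1/N$, the optimal attack is $x_0=1$, which leaves $\mathcal U=0$. Such preemption by a leader is familiar in contest theory [5].

In VCG, every play has $\mathcal U+x_0\ge F(S)$ (Lemma 1). For $\theta\le1$ this gives $J\ge\theta F(S)$, so staying out is optimal and nothing is lost. For $\theta>1$, take one user with $U(d)=d$. Every play has $J\ge1+\tau\mathcal U$, and outbidding him gives $J=1$. Again $\mathcal U=0$.

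### B. Optimal Bounds on Utility and Net Utility

**Theorem 1** *(Optimal Utility).* Let $\theta>1$.

- (a) The largest $\rho$ for which some mechanism guarantees $\mathcal U\ge\rho F(S)$ against every population of at most $N$ users is
$$\rho^*(N,\theta)=\frac1{1+(\theta-1)H_N}.$$
- (b) Let $\rho_1\ge\rho_2\ge\dots\ge0$. Some mechanism guarantees $\mathcal U\ge\rho_{|S|}F(S)$ against every population if and only if
$$\rho_1+(\theta-1)\sum_{n\ge1}\frac{\rho_n}{n}\le1. \tag{1}$$

These guarantees are attained by deterministic truthful mechanisms that allocate efficiently when there is no attack. The upper bounds hold already for identical linear utilities.

**Proof:** See the appendix. ∎

Three observations follow.

(1) *Source of the harmonic number.* With identical linear users, $\mathcal A_0$ can swamp the system with imitations at a cost of about 1, so his loss is at most about 1. He can also turn $n-1$ users into $n$ by imitating just one. To make this unprofitable, his loss must rise by $\tau\rho/n$ at the $n$th user. It starts at $\theta\rho$ or more. The theorem says that heterogeneous concave utilities and incentive constraints cost nothing further.

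(2) *Comparison with PAKM.* If $(\theta-1)H_N<\theta$, the optimal mechanism beats the simultaneous-move guarantee $1/(1+\theta)$ of PAKM, under either timing. If $(\theta-1)H_N>\theta$, no mechanism retains that guarantee under commitment.

(3) *Unbounded populations.* For fixed $\theta$, one mechanism can guarantee order $1/(\log n\,(\log\log n)^2)$ for all large $n$. Order $1/\log n$ is impossible.

Under attack, the mechanisms of Theorem 1 charge the benign users their whole utility. The next theorem gives the cost of leaving them a surplus.

**Theorem 2** *(Utility versus Net Utility).* Let $\theta>1$ and $0\le\nu\le\rho$. Some mechanism guarantees $\mathcal U\ge\rho F(S)$ and $\mathcal V\ge\nu F(S)$ together, against every population of at most $N$ users, if and only if
$$\big(1+(\theta-1)H_N\big)\rho+(H_N-1)\nu\le1. \tag{2}$$
The mechanism can be taken to be truthful. In particular, the best guarantee on net utility is $1/(\theta H_N)$.

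**Proof:** See the appendix. ∎

### C. The Operator's Revenue from the Attack

Let $\rho_b^*(N,\theta)$ be the supremum of those $\rho$ for which some mechanism guarantees $\mathcal U\ge\rho F(S)$ and $x_0\le bF(S)$ together, against every population of at most $N$ users.

**Theorem 3** *(Cost of Refusing Payment).* Fix $\theta>1$.

- (a) For every $N$,
$$\rho_0^*(N,\theta)=\prod_{k=1}^N\Big(1-\frac{\theta-1}{\theta k}\Big),$$
and a truthful mechanism attains this value. As $N\to\infty$, it is asymptotic to $N^{-(1-1/\theta)}/\Gamma(1/\theta)$.
- (b) For fixed $b\in(0,1]$, we have $\rho_b^*(N,\theta)=(b+o(1))\,\rho^*(N,\theta)$ as $N\to\infty$.

**Proof:** See the appendix. ∎

Xu et al. regard the operator's income from attacks as a possible obstacle to defense. In our model, a good defense requires such income. For large $N$, the best guarantee is proportional to the amount the operator is prepared to accept. A mechanism that always deters the attack has $x_0=0$, so it loses a polynomial factor.

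### D. Unknown Willingness Factor

**Theorem 4** *(Unknown Willingness Factor).* Let $\Theta>1$. Let $c^*$ be the supremum of those $c$ for which one mechanism guarantees $\mathcal U\ge(c/\theta)F(S)$ for every $\theta\in[1,\Theta]$ and every population of at most $N$ users. Then
$$\frac1{1+\ln\Theta+\ln N}\ \le\ c^*\ \le\ \frac1{1+\ln\Theta+(1-1/\Theta)(H_N-1)} .$$
The lower bound is attained by a truthful mechanism in which the benign users pay nothing in the optimal play.

**Proof:** See the appendix. ∎

The bounds coincide for $N=1$, and their ratio tends to 1 as $\Theta\to\infty$, uniformly in $N$. Since $c^*\to0$, no mechanism guarantees a positive multiple of $1/(1+\theta)$ for all $\theta$, even to a single benign user.

## IV. Numerical Results

The table evaluates our formulas as fractions of $F(S)$. In every row, PAKM and VCG guarantee zero against a committed attack.

| $\theta$ | $N$ | Utility (Thm. 1) | Net utility (Thm. 2) | Utility with $x_0=0$ (Thm. 3) | Utility with one bit (Thm. 5) |
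|---|---|---|---|---|---|
| 1.2 | 5 | 0.686 | 0.365 | 0.668 | 0.356 |
| 1.2 | 100 | 0.491 | 0.161 | 0.411 | 0.245 |
| 1.2 | $10^4$ | 0.338 | 0.085 | 0.191 | 0.174 |
| 2 | 5 | 0.305 | 0.219 | 0.246 | 0.159 |
| 2 | 100 | 0.162 | 0.096 | 0.056 | 0.093 |
| 2 | $10^4$ | 0.093 | 0.051 | 0.0056 | 0.059 |

Refusing payment costs little with five users. With $10^4$ users and $\theta=2$, it costs a factor of about 16.

## V. Countermeasure

Our mechanisms run VCG by default. They also offer $\mathcal A_0$ a partial attack, priced so that no other attack serves him better.

### A. Selling a Partial Attack

Call a vector $(u_i)_{i\in S}$ *attainable* if $u_i=U_i(d_i)$ for some feasible allocation $d$.

**Definition 3** *(Plan).* A plan assigns to every population $S$ numbers $u_i(S)$, $x_i(S)$ and $L(S)$ such that:

- (P1) $u(S)$ is attainable, by an allocation $d(S)$, and $0\le x_i(S)\le u_i(S)$;
- (P2) $\theta\sum_i u_i(S)\le L(S)\le F(S)$;
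- (P3) $L(S)-L(T)\ge\sum_{i\in S\setminus T}\big(\theta u_i(S)-x_i(S)\big)$ for every population $T\subseteq S$.

Here $L(S)$ is the loss that $\mathcal A_0$ is meant to bear. Condition (P3) stops him from gaining by posing as additional users.

**Algorithm 1: Mechanism of a plan.** Each account stays silent, *reports* a utility function, or *declares* a population. Let $R$ be the population formed by the reports.

1. If nobody declares, run VCG on $R$ and stop.
2. Let $\hat S$ be the declaration of the lowest-numbered declaring account.
3. Each reporting account $i$ named in $\hat S$ receives $d_i(\hat S)$ at price $x_i(\hat S)$, provided its reported utility for that share is at least the price. No other account receives anything.
4. The account chosen in step 2 pays $L(\hat S)-\theta\sum_iu_i(\hat S)$ if $\hat S=R$, and pays $F(R)$ otherwise.

The main task is to find the best plan. Ours is built from randomly weighted optima. For weights $\lambda\ge0$, let
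$$F(S,\lambda)=\max_d\sum_{i\in S}\lambda_iU_i(d_i),$$
and let $d(\lambda)$ be the maximizer of least norm. Give each account an independent standard exponential variable $E_i$. For a parameter $\sigma>0$ and $t\in(0,1]$, put
$$\lambda_i=\min\{1,\ te^{\sigma E_i}\},\qquad \lambda_{\max}=\max_{i\in S}\lambda_i,\qquad \langle Z\rangle=\int_0^1\mathbb E[Z]\,\frac{dt}t .$$
Define
$$\Phi(S)=\big\langle F(S,\lambda)\big\rangle,\qquad a_i(S)=\big\langle\lambda_i\mathbf 1\{\lambda_i<1\}\,U_i(d_i(\lambda))\big\rangle. \tag{3}$$
On populations of at most $N$ users, the plan for Theorem 1(a) takes $\sigma=\tau$, $u_i=x_i=\rho^*a_i$ and $L=\rho^*\Phi$.

### B. A One-Bit Mechanism

Algorithm 1 uses the misbehaving user's knowledge of $S$. The next mechanism does not. Set
$$\sigma=\sqrt{\tau/H_N},\qquad K=(1+\tau/\sigma)(1+\sigma H_N)=\big(1+\sqrt{\tau H_N}\big)^2 .$$

**Algorithm 2: Throttle mechanism.** Each account stays silent, reports a utility function, or sends the message *throttle*. Let $R$ be the population of reports.

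1. If nobody sends *throttle*, or if $|R|>N$, run VCG on $R$ and stop.
2. Charge the lowest-numbered throttling account $\big[(1+\tau/\sigma)\Phi(R)-\theta F(R)\big]/K$.
3. Draw $(t,(E_i)_{i\in R})$ from the measure $K^{-1}\lambda_{\max}\,t^{-1}dt\,d\mathbb P$, whose mass is at most 1. With the remaining probability, allocate nothing.
4. Serve each $i\in R$ with probability $\lambda_i\mathbf 1\{\lambda_i<1\}/\lambda_{\max}$. A served account receives $d_i(\lambda)$ and pays the weighted VCG price
$$\frac1{\lambda_i}\Big(F(R-i,\lambda)-\sum_{j\in R-i}\lambda_jU_j(d_j(\lambda))\Big).$$

**Theorem 5** *(One Bit Suffices).* Let $\theta>1$. Algorithm 2 is truthful and is efficient when there is no attack. Against every population of at most $N$ users, sending *throttle* from one account is an optimal attack, and it yields
$$\mathcal U=\frac{F(S)}{\big(1+\sqrt{(\theta-1)H_N}\big)^2}.$$
This fraction is at least $\rho^*(N,\theta)/2$. It equals $(1-o(1))\rho^*(N,\theta)$ as $(\theta-1)H_N\to\infty$.

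**Proof:** See the appendix. ∎

## VI. Related Work

*Pricing against Denial of Service:* The closest works are [3] and [4], from which we take the misbehaving user's objective and the metrics. Both analyze Kelly pricing. Recent variants of that rule approach full efficiency when every user is benign [6]. Chakraborty et al. [7] price a stream of jobs with the help of a traffic estimator, and bound the defenders' cost in terms of the attacker's spending.

*Spiteful Bidders:* Fiat et al. [8] protect bidders against very small amounts of spite. The device that makes truthful reporting strictly dominant in Remark 1 follows theirs. Aradhye, Lagziel and Solan [9] characterize single-item mechanisms that are immune to lexicographic spite. Charging a buyer to keep a good from his rivals goes back to Jehiel, Moldovanu and Stacchetti [10].

*False Identities:* Yokoo, Sakurai and Matsubara [11] showed that submodularity protects VCG against false-name bids, and Lemma 1(c) is that argument. Pan et al. [12] characterize the second-price auction by its resistance to selfish users with many accounts. Their proof also adds accounts one at a time and produces a harmonic series.

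*Implementation and Potentials:* Checking an informed player's declaration against the other players' reports is a classical idea in implementation theory [13]. Our $\Phi$ is a relative of the Hart–Mas-Colell potential [14], which Dobzinski and Ovadia [15] combined with VCG for cost sharing. We use that potential itself in Theorem 2. We also use the fact, due to Bei et al. [16], that Shapley values divided by $H_n$ are attainable, and include a short proof.

*Brief Summary:* To our knowledge, the optimal guarantee over all mechanisms against this misbehaving user had not been determined, and the need to accept his payments had not been observed. The main new tool is the pair $(\Phi,a)$ in (3).

## VII. Conclusion

Against a committed misbehaving user with unlimited accounts and a known $\theta>1$, the best mechanism with nonnegative payments keeps exactly a fraction $1/(1+(\theta-1)H_N)$ of the maximum utility. Accepting his money is what makes the loss logarithmic in $N$ instead of polynomial.

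The upper bounds do not cover non-truthful mechanisms with simultaneous moves, and we do not treat benign users with several accounts. Our mechanisms ask for whole utility functions. We leave open whether scalar bids suffice, and whether the factor 2 in Theorem 5 can be removed.

## Appendix: Proofs

### Preliminary Lemmas

For a price $p\ge0$, let $\psi_i(p)=\max_{0\le d\le1}(U_i(d)-pd)$. This function is nonnegative, nonincreasing, convex and 1-Lipschitz. Lagrangian duality gives
$$F(S)=\min_{p\ge0}\Big(p+\sum_{i\in S}\psi_i(p)\Big). \tag{4}$$

**Lemma 1** *(Basic Facts).*

- (a) A nonnegative vector dominated by an attainable vector is attainable. So is the integral of attainable vectors against a measure of mass at most 1.
- (b) For $T\subseteq S$ and $\lambda\ge0$,
$$F(S,\lambda)-F(T,\lambda)\ge\sum_{i\in S\setminus T}\big(F(S,\lambda)-F(S-i,\lambda)\big).$$
- (c) If VCG is run on reports $R\supseteq S$, then $\mathcal U+x_0\ge F(S)$.

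*Proof.* (a) The first claim follows from continuity and $U_i(0)=0$. For the second, integrate the allocations and use Jensen's inequality and the first claim.

(b) Let $A,B\subseteq S$ have minimizing prices $p_A\ge p_B$ in (4). Use the price $p_A$ for $A\cup B$ and the price $p_B$ for $A\cap B$. Since $\psi_i(p_A)\le\psi_i(p_B)$ for $i\in B\setminus A$, we get
$$F(A\cup B)+F(A\cap B)\le F(A)+F(B).$$
The same argument applies to the utilities $\lambda_iU_i$, so $F(\cdot,\lambda)$ is submodular. Removing the users of $S\setminus T$ one at a time gives the claim.

(c) An account $j\in R\setminus S$ pays $U_j(d_j)-\big(F(R)-F(R-j)\big)$. By (b),
$$\mathcal U+x_0=F(R)-\sum_{j\in R\setminus S}\big(F(R)-F(R-j)\big)\ge F(S).\qquad∎$$

The next lemma supplies all the upper bounds.

**Lemma 2** *(Imitation).* Let $\theta>1$. Suppose that, for each $n\le N$, a mechanism guarantees certain weak linear inequalities in $(\mathcal U,\mathcal V,x_0)$ against all populations of $n$ users with $U_i(d)=d$. Then there are nonnegative triples $(\mathcal U_n,\mathcal V_n,x_{0,n})$ satisfying these inequalities such that $J_n=\theta\mathcal U_n+x_{0,n}$ obeys
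$$J_N\le1,\qquad J_{n-1}\le J_n-\frac{\tau\mathcal U_n+\mathcal V_n}{n}\quad(2\le n\le N). \tag{5}$$
Moreover, $J_1$ is at least the infimum of $J^*$ over single users with $U(d)=d$.

*Proof.* All populations in this proof have $U_i(d)=d$, so $F=1$. In every play $0\le x_i\le u_i$, because a user may stay silent.

*Step 1: Taking over accounts.* Take a play against $S$ with loss $J$, and a population $T\subseteq S$. Against $T$, let $\mathcal A_0$ use the same attack and also run the accounts of $S\setminus T$ with their equilibrium strategies. The strategies of $T$ remain an equilibrium, and remain truthful if they were. Hence
$$J^*(T)\le J-\sum_{i\in S\setminus T}(\theta u_i-x_i). \tag{6}$$

*Step 2: Swamping.* Fix $\delta>0$. Take $M>N$ users with $\theta N/M\le\delta$, and a play with no attack. Let $S_N$ consist of the $N$ users with the smallest $u_i$. Their total utility is at most $N/M$, and the other users pay at most 1 in total. By (6), $J^*(S_N)\le1+\delta$.

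*Step 3: Removing users.* For $n=N,\dots,1$, choose a play against $S_n$ that satisfies the guarantee and has loss $J_n\le J^*(S_n)+\delta$. In this play,
$$\sum_{i\in S_n}(\theta u_i-x_i)=\tau\mathcal U_n+\mathcal V_n .$$
If $n\ge2$, obtain $S_{n-1}$ by removing the user with the largest term. By (6),
$$J_{n-1}\le J_n-\frac{\tau\mathcal U_n+\mathcal V_n}n+\delta .$$
Also $J_N\le1+2\delta$. All these quantities stay bounded as $\delta\to0$, and a convergent subsequence gives the lemma. ∎

Summing (5) and using $J_1\ge\theta\mathcal U_1$ gives, for $m\le N$,
$$\theta\mathcal U_1+\sum_{n=2}^m\frac{\tau\mathcal U_n+\mathcal V_n}n\le J_m\le1. \tag{7}$$

**Lemma 3** *(Implementing a Plan).* Let $\theta\ge1$. For every plan, Algorithm 1 is truthful and has nonnegative payments. Against $S$, declaring $S$ from one account is an optimal attack. It yields utilities $u_i(S)$, payments $x_i(S)$ and loss $L(S)$.

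*Proof.* Payments are nonnegative by (P1) and (P2). A benign user who does not report receives nothing. If he reports, he faces either VCG or a take-it-or-leave-it offer (possibly empty). The other accounts' messages determine which case occurs and what the offer is. Truthful reporting is therefore dominant.

Fix any realized messages of $\mathcal A_0$, so that $R\supseteq S$.

*Case 1: No declaration.* By Lemma 1(c) and (P2), $J\ge\mathcal U+x_0\ge F(S)\ge L(S)$.

*Case 2: $\hat S\ne R$.* Then $J\ge x_0\ge F(R)\ge F(S)\ge L(S)$.

*Case 3: $\hat S=R$.* Every offer is accepted, and (P3) gives
$$J=L(R)-\sum_{i\in R\setminus S}\big(\theta u_i(R)-x_i(R)\big)\ge L(S),$$
with equality when $R=S$. ∎

We use two closure properties of plans.

- A plan defined on populations of at most $N$ users extends to larger ones by $u=x=0$ and $L=F$. Condition (P3) holds there because $L(T)\le F(T)\le F(S)$.
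- A countable combination of plans, with nonnegative weights of sum at most 1, is a plan. This follows from Lemma 1(a) and linearity.

**Lemma 4** *(Random Weights).* Let $\sigma>0$ and $|S|=n$. The quantities in (3) satisfy:

- (a) $\langle\lambda_{\max}\rangle=1+\sigma H_n$, and $a(S)/(1+\sigma H_n)$ is attainable;
- (b) $(1+\sigma)F(S)\le\Phi(S)\le(1+\sigma H_n)F(S)$;
- (c) $\sum_{i\in S}a_i(S)=F(S)$;
- (d) the differences $\Delta_i(S)=\Phi(S)-\Phi(S-i)$ obey $\Delta_i(S)\ge\sigma a_i(S)$, and $\Phi(S)-\Phi(T)\ge\sum_{i\in S\setminus T}\Delta_i(S)$ for $T\subseteq S$.

*Proof.* (a) For $z\ge0$,
$$\int_0^1\min\{1,te^{z}\}\,\frac{dt}t=1+z .$$
Take $z=\sigma\max_iE_i$, whose mean is $\sigma H_n$. Next, the vector with entries $(\lambda_i/\lambda_{\max})\mathbf 1\{\lambda_i<1\}U_i(d_i(\lambda))$ is attainable. The vector $a(S)$ is its integral against $\lambda_{\max}t^{-1}dt\,d\mathbb P$, a measure of mass $1+\sigma H_n$. Apply Lemma 1(a).

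(b) Let $d^*$ attain $F(S)$. Then
$$\sum_i\lambda_iU_i(d_i^*)\le F(S,\lambda)\le\lambda_{\max}F(S).$$
Integrate, using (a) and its one-user case $\langle\lambda_i\rangle=1+\sigma$.

(c) Fix the $E_i$, and let $f(t)=F(S,\lambda(t))$. This function is Lipschitz, with $f(0)=0$ and $f(1)=F(S)$. For all $t,t'$ we have
$$f(t')\ge\sum_i\lambda_i(t')\,U_i(d_i(\lambda(t))),$$
with equality at $t'=t$. Hence, for almost every $t$,
$$f'(t)=\sum_i\lambda_i'(t)\,U_i(d_i(\lambda(t)))=\frac1t\sum_i\lambda_i\mathbf 1\{\lambda_i<1\}\,U_i(d_i(\lambda)).$$
Integrate over $t$ and take expectations.

(d) The second claim is Lemma 1(b), integrated. For the first, fix $t$ and the weights other than $\lambda_i$. Let $g(s)$ be the value of $F(S,\lambda)$ when $\lambda_i=s$. Then $g$ is convex, nondecreasing and Lipschitz, and $g(0)=F(S-i,\lambda)$. As in (c), $g'(s)=U_i(d_i(\lambda))$ at almost every value $s$ of $\lambda_i$.

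On $I=(t,1)$, the tail of $\lambda_i$ is $Q(s)=\mathbb P(\lambda_i>s)=(t/s)^{1/\sigma}$, so its density there is $Q(s)/(\sigma s)$. Therefore
$$\mathbb E\,g(\lambda_i)-g(0)=\int_0^\infty Q(s)g'(s)\,ds\ \ge\int_IQ(s)g'(s)\,ds=\sigma\,\mathbb E\big[\lambda_i\mathbf 1\{\lambda_i\in I\}U_i(d_i(\lambda))\big]. \tag{8}$$
Almost surely $\lambda_i>t$ when $t<1$. Averaging over the other weights and integrating against $dt/t$ gives $\Delta_i\ge\sigma a_i$. ∎

### Proof of Theorem 1

*Upper bounds.* Put $\mathcal U_n\ge\rho_n$ and $\mathcal V_n\ge0$ into (7). This gives
$$\rho_1+\tau\sum_{n=1}^N\frac{\rho_n}n\le1 .$$
Constant $\rho_n$ gives the bound in (a). Letting $N\to\infty$ gives (1).

*Attaining (a).* Take $\sigma=\tau$ and $\rho^*=1/(1+\tau H_N)$. For $|S|\le N$, set
$$u_i=x_i=\rho^*a_i(S),\qquad L=\rho^*\Phi(S).$$
Lemma 4(a) gives (P1). Lemma 4(c) gives $\sum_iu_i=\rho^*F(S)$, and then Lemma 4(b) gives (P2), since $1+\sigma=\theta$. As $\theta u_i-x_i=\rho^*\sigma a_i$, Lemma 4(d) gives (P3). Extend this plan to larger populations, call it $\mathbf A_N$, and apply Lemma 3.

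*Attaining (b).* Condition (1) forces $\rho_n\to0$. Give $\mathbf A_N$ the weight $w_N=(\rho_N-\rho_{N+1})(1+\tau H_N)\ge0$. Exchanging the order of summation,
$$\sum_Nw_N=\rho_1+\tau\sum_n\frac{\rho_n}n\le1 .$$
The combination is therefore a plan. Against $n$ users it yields
$$\mathcal U=\sum_{N\ge n}(\rho_N-\rho_{N+1})F(S)=\rho_nF(S).\qquad∎$$

### Proof of Theorem 2

Inequality (7) with $m=N$, $\mathcal U_n\ge\rho$ and $\mathcal V_n\ge\nu$ gives (2).

For the converse, let $|S|=n\le N$, and let $S_q$ retain each user independently with probability $q$. The Hart–Mas-Colell potential and the Shapley values are
$$\Psi(S)=\int_0^1\mathbb E F(S_q)\,\frac{dq}q,\qquad \varphi_i=\Psi(S)-\Psi(S-i).$$
We need three facts.

- We have $\sum_i\varphi_i=F(S)$, because $\sum_i\mathbb E[F(S_q)-F(S_q-i)]=q\frac{d}{dq}\mathbb EF(S_q)$.
- We have $F(S)\le\Psi(S)\le H_nF(S)$, because $qF(S)\le\mathbb EF(S_q)\le(1-(1-q)^n)F(S)$ and $\int_0^1(1-(1-q)^n)\,dq/q=H_n$.
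- The vector $\varphi/H_n$ is attainable. Indeed, $F(S_q)-F(S_q-i)$ is at most the utility of $i$ in an optimal allocation for $S_q$. It vanishes when $S_q=\emptyset$, and the event $S_q\neq\emptyset$ has mass $H_n$ under $q^{-1}dq\,d\mathbb P$. Apply Lemma 1(a).

Set $u_i=\varphi_i/(\theta H_N)$, $x_i=0$ and $L=\Psi/H_N$. The three facts give (P1) and (P2), and Lemma 1(b) with weights in $\{0,1\}$ gives (P3). This plan has $\mathcal U=\mathcal V=F(S)/(\theta H_N)$.

Give it the weight $\nu\theta H_N$, and give $\mathbf A_N$ the weight $(\rho-\nu)(1+\tau H_N)$. The weights sum to the left side of (2). The combined plan has $\mathcal U=\rho F(S)$ and $\mathcal V=\nu F(S)$.

Since $\mathcal U\ge\mathcal V$ always, the best guarantee on net utility is found by taking $\rho=\nu$. ∎

### Proof of Theorem 3

*Upper bounds.* Apply Lemma 2 with $\mathcal U_n\ge\rho$ and $x_{0,n}\le b$. Then
$$\tau\mathcal U_n=\beta(J_n-x_{0,n})\ge\beta(J_n-b).$$
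By (5), $J_{n-1}-b\le(1-\beta/n)(J_n-b)$. Iterating and using (7), we obtain for every $m\le N$
$$\rho\,(1+\tau H_m)\le J_m\le b+(1-b)\frac{\pi_N}{\pi_m}. \tag{9}$$

For $b=0$, take $m=1$. Since $\pi_1=1/\theta$, this gives $\rho\le\pi_N$. Also
$$\pi_N=\frac{\Gamma(N+1-\beta)}{\Gamma(1-\beta)\,N!}\sim\frac{N^{-\beta}}{\Gamma(1/\theta)} .$$

For $b>0$, take $m=\lceil N/\ln N\rceil$. Then $\pi_N/\pi_m\to0$ and $H_m/H_N\to1$, so (9) gives $\rho\le(b+o(1))\rho^*$.

*Attaining (b).* The plan $b\mathbf A_N$ has $\mathcal U=b\rho^*F(S)$ and $x_0\le bF(S)$.

*Attaining (a).* Use the untruncated weights $\lambda_i=e^{\beta E_i}$, which have mean $\theta$. The maximum of $n$ standard exponentials has the law of $\sum_{k\le n}E_k/k$. Hence $\mathbb E\lambda_{\max}=1/\pi_n$. For $|S|=n\le N$, set
$$u_i=x_i=\frac{\pi_N}\theta\,\mathbb E\big[\lambda_iU_i(d_i(\lambda))\big],\qquad L=\pi_N\,\mathbb EF(S,\lambda)=\theta\sum_iu_i .$$

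The vector $u$ is the integral of the attainable vectors $\big((\lambda_i/\lambda_{\max})U_i(d_i(\lambda))\big)_i$ against a measure of mass $\pi_N/(\theta\pi_n)\le1$. This gives (P1). As in Lemma 4(b),
$$\theta F(S)\le\mathbb EF(S,\lambda)\le F(S)/\pi_n .$$
This gives (P2) and $\sum_iu_i\ge\pi_NF(S)$.

The tail of $\lambda_i$ is $s^{-1/\beta}$ on $I=(1,\infty)$, so (8) holds with $\sigma=\beta$. Thus
$$L(S)-L(S-i)\ge\beta\theta u_i=\theta u_i-x_i,$$
and Lemma 1(b) gives (P3). By Lemma 3, the optimal attack pays $L-\theta\sum_iu_i=0$. ∎

### Proof of Theorem 4

*Upper bound.* Fix a single user with $U(d)=d$, and write $J^*_\theta$ for the optimal loss at $\theta$. The guarantee gives $J_1^*\ge c$. For $1\le\theta'<\theta\le\Theta$, evaluate the nearly optimal plays for $\theta$ at $\theta'$. This gives
$$J^*_{\theta'}\le J^*_\theta-(\theta-\theta')\frac c\theta .$$
Summing over finer and finer partitions of $[1,\Theta]$ yields $J^*_\Theta\ge c(1+\ln\Theta)$. Now apply Lemma 2 at $\Theta$ with $\mathcal U_n\ge c/\Theta$, and sum (5):
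$$1\ge c(1+\ln\Theta)+(\Theta-1)\frac c\Theta(H_N-1).$$

*Lower bound.* Let $c=1/(1+\ln(N\Theta))$ and $s_0=1/(N\Theta)$. Let $\mu$ be the probability measure with an atom of mass $c$ at $s_0$ and density $c/s$ on $(s_0,1]$. For $y\in(0,1]$, put
$$G_S(y)=\min_{p\ge0}\Big(p+y\sum_{i\in S}\psi_i(p)\Big),$$
and let $p_S(y)$ be the smallest minimizer.

The function $G_S$ is nondecreasing, concave and Lipschitz, and $G_S(1)=F(S)$ by (4). Almost everywhere, $G_S'(y)=\sum_i\psi_i(p_S(y))$. If $y\le1/|S|$, then $p_S(y)=0$, because each $\psi_i$ is 1-Lipschitz.

Run Algorithm 1 with declarations of the form $(S,\theta)$, where $|S|\le N$ and $\theta\in[1,\Theta]$. The offers are free. They have utilities $u_i$, and a declaration whose population matches the reports costs $x_0$, where
$$u_i=\int_{s\le1/\theta}s\,\psi_i(p_S(s\theta))\,d\mu(s),\qquad x_0=\int_{s\le1/\theta}p_S(s\theta)\,d\mu(s)+F(S)\,\mu\{s>1/\theta\}.$$
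The mechanism is truthful, as in Lemma 3.

*Step 1: The offers are feasible.* Fix $s\le1/\theta$ and $p=p_S(s\theta)$. Let $d_i$ be the smallest maximizer of $U_i(d)-pd$. The right derivative of $\psi_i$ at $p$ is $-d_i$, so the optimality of $p$ gives $s\theta\sum_id_i\le1$. Hence $(sd_i)_i$ is feasible. By concavity, $U_i(sd_i)\ge sU_i(d_i)\ge s\psi_i(p)$. Apply Lemma 1(a).

*Step 2: The total utility.* Let $y_0=s_0\theta\le1/N$. Substituting $y=s\theta$,
$$\theta\sum_iu_i=c\,G_S(y_0)+c\int_{y_0}^1G_S'(y)\,dy=cF(S).$$

*Step 3: Declaring $(S,\theta)$ is optimal.* The loss from this declaration is
$$\int G_S(\min\{1,s\theta\})\,d\mu(s)\le F(S). \tag{10}$$
With no declaration or a mismatched one, the loss is at least $F(S)$, as in Lemma 3. A matching declaration $(R,\theta')$ with $R\supseteq S$ has loss
$$\int_{s\le1/\theta'}\Big(p_R(s\theta')+s\theta\sum_{i\in S}\psi_i\big(p_R(s\theta')\big)\Big)d\mu(s)+\int_{s>1/\theta'}F(R)\,d\mu(s).$$
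Both integrands are at least $G_S(\min\{1,s\theta\})$, so this is at least the left side of (10). ∎

### Proof of Theorem 5

The measure in step 3 has mass $(1+\sigma H_{|R|})/K\le1$ by Lemma 4(a). The charge in step 2 is nonnegative by Lemma 4(b), since $(1+\tau/\sigma)(1+\sigma)\ge\theta$. The prices in step 4 are nonnegative by the definition of $F(R-i,\lambda)$.

The branch taken, the weights and the served set do not depend on the contents of the reports. Given these, a served user faces weighted VCG. Truthful reporting maximizes his net utility, which is then $\big(F(R,\lambda)-F(R-i,\lambda)\big)/\lambda_i\ge0$. A user who does not report receives nothing. Hence the mechanism is truthful.

In the throttled branch, account $i\in R$ has expected reported utility $u_i=a_i(R)/K$, and
$$u_i-x_i=\frac1K\Big\langle\mathbf 1\{\lambda_i<1\}\big(F(R,\lambda)-F(R-i,\lambda)\big)\Big\rangle\le\frac{\Delta_i(R)}K .$$
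By Lemma 4(d),
$$\theta u_i-x_i=\tau u_i+(u_i-x_i)\le\frac{1+\tau/\sigma}K\,\Delta_i(R).$$

Put $L=(1+\tau/\sigma)\Phi/K$. By Lemma 4(c), the charge in step 2 is $L(R)-\theta\sum_{i\in R}u_i$. So any attack on $S$ that reaches the throttled branch has
$$J=L(R)-\sum_{i\in R\setminus S}(\theta u_i-x_i)\ge L(S),$$
again by Lemma 4(d), with equality when $R=S$. Any attack that reaches the VCG branch has $J\ge F(S)\ge L(S)$, by Lemmas 1(c) and 4(b).

Sending *throttle* from one account is therefore optimal, and it gives $\mathcal U=F(S)/K$. Finally, with $X=\tau H_N$, the ratio of $1/K$ to $\rho^*$ is $(1+X)/(1+\sqrt X)^2$. This is at least $1/2$ and tends to 1 as $X\to\infty$. ∎

### Proof of Remark 1

Let the optimal play at $\theta$ have total utility $\mathcal U^*$. At $\theta'<\theta$, the loss of any play with total utility $\mathcal U$ exceeds the loss of that play by at least $(\theta-\theta')(\mathcal U^*-\mathcal U)$. This proves the first claim.

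For the second, run the given mechanism with probability $1-\varepsilon$. Otherwise, choose account $i$ with probability $2^{-i}$, and draw a share $d$ and a price $x$ from a positive density on $[0,1]\times\mathbb R_+$. Sell that share to $i$ if he has reported a function with $U_i(d)\ge x$.

Any message other than the true report, including silence, makes the wrong purchase decision on a set of positive probability. Truthful reporting is thus strictly dominant, and it is the only equilibrium among the benign users. The misbehaving user cannot affect their outcomes in the new branch, and our optimal attacks pay nothing there. These attacks therefore remain optimal, and $\mathcal U$ and $\mathcal V$ are at least $1-\varepsilon$ times their former values. ∎
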